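# A Lindström Theorem for Alternating Data Automata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alternating data automata (ADA) have no hidden variables: a transition can compare the current data values only with the previous ones. We show that closure properties and decidability force this restriction. Call a class of languages of finite data words *robust* if it contains the regular languages and the equality test on consecutive values, has decidable emptiness, and is effectively closed under boolean operations, concatenation, renaming of events and event-dependent substitution of variables. Over any data domain, every language of a robust class closed under stuttering is accepted by an ADA, for some theory on that domain. If the class is closed under erasing all data instead, the same holds for ADA that look back a fixed number of letters. No machine model is assumed. For languages invariant under the symmetries of equality or of dense order, the theory need not change, and these two automata classes are the largest robust classes with the respective closure property.

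## I. Introduction

Over a finite alphabet, specifications can be assembled freely from parts and then compared for inclusion, because regular languages are closed under all the usual operations and have decidable emptiness. Over infinite alphabets, the standard models give up some of this. Register automata [14] and timed automata [1] cannot be complemented. Deterministic register automata can, but they are not closed under concatenation. The search for a good notion of regular data language is long-standing [2], and a recent account lists seventeen inequivalent models for equality alone [6].

Iosif and Xu [12] obtain boolean closure by allowing no hidden variables. Their alternating data automata read a valuation of all variables at each step and relate it to the preceding valuation, in a data theory that is a parameter of the model. They attribute the failure of complementation elsewhere to hidden variables, and leave inclusion with hiding as future work. This raises a question that goes beyond any one model. How much memory of past data can be added before closure or decidability is lost?

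We answer it for *robust* classes. Such a class contains the regular languages and the equality test on two consecutive values, and has decidable emptiness. It is effectively closed under boolean operations, concatenation, renaming of events, and substitution of variables, where the substitution may depend on the current event. Words are finite, and a letter may carry several values. We prove the following.

1. Over any domain, if a robust class is closed under *stuttering*, then each of its languages is accepted by an ADA over some theory (Theorem 1). Giving up concatenation gains at most access to the first and last letters (Theorem 2).
2. Over any domain, if a robust class is closed under *erasure* of all data, then each of its languages is accepted by an ADA with a fixed finite lookback, over some theory (Theorem 3).
3. For invariant languages over $(\mathbb N,=)$ or $(\mathbb Q,<)$, these bounds hold in the given theory and are attained. The ADA languages form the largest robust class closed under stuttering. The languages of finite lookback form the largest one closed under erasure, and also the largest one contained in the languages of ADA with hidden variables (Theorem 4).

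The proofs show that any single language beyond these bounds causes undecidability, however sparse or irregular it is. In the first two results the theory is obtained non-effectively, and we do not claim that it is decidable.

**Related Work.** Particular long-range comparisons are known to cause undecidability. The standard example is first-order logic with order and data equality [3, 19]. Decidable formalisms therefore restrict how such comparisons are used [3, 9, 11]. Our theorems apply to every long-range dependency, whatever its form. Within a fixed model, Klin, Lasota and Toruńczyk [15] show that a language is deterministic if it and its complement have register automata over equality without guessing. Bojańczyk et al. [6] approach regularity through communication protocols. Iosif and Xu later admitted internal variables [13], at the price of undecidability even over equality.

The closest results in spirit, besides Lindström's characterization of first-order logic [18], concern finite alphabets. Zetzsche, Kuske and Lohrey [22] prove that boolean operations and rational transductions generate the arithmetical hierarchy from any non-regular language; see [4] for infinite words. That approach does not carry over to data. Transductions can skip positions, which already turns equality of neighbours into equality at a distance. Quantifying over the continuations of a word, as one does to define the Myhill–Nerode equivalence, becomes a form of hiding. Our main new tool is Lemma 7, which rearranges Myhill–Nerode witnesses so that arbitrarily many fit on two tracks.

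We reuse Büchi's translation of monadic logic [7], undecidability through grids [20], and the type construction for constraint temporal logic [10]. Lemma 2 is a variant of the Myhill–Nerode theorem for data [5]. Lemma 6 ends with the known idea that a monotone function with unbounded displacement makes monadic logic undecidable [21]. Stuttering comes from the temporal logic of actions [17].

## II. Preliminaries

Fix a non-empty set $D$, the *data domain*. An *alphabet* is a set $\Sigma[\mathbf x]=\Sigma\times D^{\mathbf x}$, where $\Sigma$ is a finite set of *events* and $\mathbf x$ is a finite set of *variables*. A *language* is any set of finite words over a specified alphabet. We identify $\Sigma[\emptyset]$ with $\Sigma$ and call languages over it *data-free*. Regular languages are always understood to be data-free.

We write $w[i..j]$ for a factor of $w$, and $u^{-1}L=\{v\mid uv\in L\}$ for a *residual*. The truth value of $w\in L$ is denoted $[w\in L]$. The *projection* $L{\downarrow}_{\mathbf y}$ restricts all valuations to $\mathbf y\subseteq\mathbf x$, thereby hiding the other variables. The *erasure* of $L$ is the data-free language $L{\downarrow}_\emptyset$.

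A *theory* is given by a first-order structure with domain $D$, and always includes equality. A language is *invariant* if it is preserved by the automorphisms of this structure.

A *track* for $\Sigma[\mathbf x]$ in a larger alphabet consists of a $\Sigma$-component of the events and a copy of the variables $\mathbf x$. A word with several tracks spells several words in parallel. Further finite components of the events are called *marks*. Unused entries of a track are arbitrary.

## III. Alternating Data Automata and Locality

Let $k\ge1$. A *$k$-ADA* over a theory is a tuple $\langle\mathbf x,Q,\iota,F,\Delta\rangle$, where:

- $Q$ is a finite set of states and $F\subseteq Q$ is the set of final states;
- $\iota$ is a positive boolean combination of states;
- each rule $\Delta(q,a)$ is a positive boolean combination of states and of literals over variables $\mathbf x^0,\dots,\mathbf x^k$.

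Here $\mathbf x^j$ denotes the valuation $j$ letters before the current one, or the first valuation if there is no such letter. To run the automaton, start from $\iota$ and, at each letter, replace every state by its rule with the literals evaluated. The word is accepted if the last formula holds when exactly the final states are true. An *ADA* is a 1-ADA.

In [12], rules may contain existential quantifiers, and the valuation preceding the first letter is existentially quantified. These quantifiers can be absorbed into new relation symbols, and over $(\mathbb N,=)$ and $(\mathbb Q,<)$ they can be eliminated. The difference does not affect our results.

A $k$-ADA is an ordinary alternating automaton reading events together with the truth values of finitely many atoms. By [8], it is effectively equivalent to a deterministic *guarded automaton*: a finite automaton whose transitions carry an event and a quantifier-free guard on $\mathbf x^0,\dots,\mathbf x^k$. Conversely, nondeterministic guarded automata are $k$-ADA.

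A language is *$k$-local* if it is accepted by a $k$-ADA over some theory on $D$. It is *local* if it is $k$-local for some $k$.

***Example.*** Take $D$ infinite, with one event and one variable. The language $\{ded\mid d,e\in D\}$ is 2-local but not 1-local. The languages "the first and last values are equal" and "at most two values occur" are projections of ADA languages, but are not local. The negative claims follow from Lemma 2 below. □

### A. Closure Properties

The *basic operations* are union, intersection, complement, concatenation, and the following two:

- *Renaming* by $\rho:\Sigma\to\Gamma$ takes the image of a language under $(a,\nu)\mapsto(\rho(a),\nu)$.
- *Substitution* by $\rho:\Gamma\to\Sigma$ and maps $\sigma_b:\mathbf x\to\mathbf y$, for $b\in\Gamma$, takes the preimage of a language under the map $(b,\nu)\mapsto(\rho(b),\nu\circ\sigma_b)$ from $\Gamma[\mathbf y]$ to $\Sigma[\mathbf x]$.

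Both act letter by letter. Neither hides a data value or skips a position.

The *stuttering* $\mathrm{St}(L)$ uses a new event $\tau$. Its words are obtained from those of $L$ by inserting, after each letter $(a,\nu)$, any number of copies of $(\tau,\nu)$.

**Lemma 1.** *For a fixed theory and $k\ge1$, the $k$-ADA languages are effectively closed under the basic operations. The ADA languages are also effectively closed under stuttering. Over $(\mathbb N,=)$ and $(\mathbb Q,<)$, the erasure of a $k$-ADA language is effectively regular.*

Let $\mathrm{Eq}=\{dd\mid d\in D\}$, with one event and one variable. An *expression over $K$* is a term built by basic operations from a symbol for the fixed language $K$, a symbol for $\mathrm{Eq}$, and finite automata denoting regular languages.

A class of languages, given by finite descriptions, is *robust* if:

1. it contains $\mathrm{Eq}$ and, effectively, the regular languages;
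2. it is effectively closed under the basic operations;
3. its emptiness problem is decidable.

If $K$ belongs to a robust class, then emptiness of expressions over $K$ is decidable.

### B. Residuals

For $L\subseteq A^*$ and $s\in A^*$, let
$$\mathrm{Res}_L(s)=\{(us)^{-1}L\mid u\in A^*\}.$$
The size of this set measures what must be remembered about the past once the most recent letters $s$ are known.

**Lemma 2.** *A language $L\subseteq A^*$ is $k$-local iff there is $N\in\mathbb N$ with $|\mathrm{Res}_L(s)|\le N$ for all $s\in A^k$. An invariant $k$-local language over $(\mathbb N,=)$ or $(\mathbb Q,<)$ is accepted by a $k$-ADA over that same theory.*

## IV. Grids and Combs for Undecidability

Expressions are easier to write in a logic. The logic $\mathrm{MSO}(K)$ is monadic second-order logic on the positions of words over an alphabet $\Gamma[\mathbf y]$. It has the order, tests for events, and *factor atoms* $J(p,q,\mathbf X)$ for $J\in\{K,\mathrm{Eq}\}$.

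If $J$ is over $\Sigma[\mathbf x]$, the tuple $\mathbf X$ has one set variable $X_{a,\sigma}$ for each $a\in\Sigma$ and $\sigma:\mathbf x\to\mathbf y$. The atom holds in a word with valuations $\nu_1,\nu_2,\dots$ when:

- $p\le q$, and each $i\in[p,q]$ lies in exactly one set $X_{a_i,\sigma_i}$;
- the word $(a_p,\nu_p\circ\sigma_p)\cdots(a_q,\nu_q\circ\sigma_q)$ belongs to $J$.

Thus a formula can read a factor, switch between tracks in any definable way, and test the result for membership in $K$. It cannot quantify over data.

**Lemma 3.** *From a formula of $\mathrm{MSO}(K)$ one can compute an expression over $K$ for its set of models, with free variables encoded as marks.*

We say that $K$ *defines grids* if there is one formula $\varphi(p,q)$ of $\mathrm{MSO}(K)$, over a fixed alphabet, with the following property. For all $m,n\ge1$, some word has positions $p_1<\dots<p_{mn}$ such that
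$$\varphi(p_i,p_j)\iff j=i+m.$$
Nothing is required of $\varphi$ on other words.

**Lemma 4.** *If $K$ defines grids, then emptiness of expressions over $K$ is undecidable, and some expression over $K$ has a non-regular erasure.*

A non-local language has many pairwise distinguishable prefixes. Writing them in parallel takes unboundedly many tracks, whereas a formula has a fixed number. The next notion describes families that fit on two tracks.

A *right comb* is a sequence of words $v_1,\dots,v_r$ of the form
$$v_j=t_1\cdots t_{j-1}z_j,\qquad |t_j|=|z_j|\ge1.$$
Each word follows the common *trunk* $t_1\cdots t_r$ and leaves it along its own *tooth* $z_j$. Different teeth occupy disjoint positions. A *left comb* is the mirror image: $u_i=z'_it'_{i-1}\cdots t'_1$, with $|t'_i|=|z'_i|\ge1$.

We say that $K$ *has combs* if, for all $m,n\ge1$, there are a left comb $u_1,\dots,u_{mn}$ and a right comb $v_1,\dots,v_r$ such that, for all $i,i'$,
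$$\bigl(\forall j.\ [u_iv_j\in K]=[u_{i'}v_j\in K]\bigr)\iff i\equiv i'\pmod m.\tag{1}$$

**Lemma 5.** *If $K$ has combs, then $K$ defines grids.*

## V. Maximality with Stuttering

Stuttering supplies a trunk directly: repeat the valuation at which the distinguishable prefixes meet.

**Proposition 1.** *If $L$ is not 1-local, then $\mathrm{St}(L)$ has combs.*

***Example.*** For $L=\{ded\mid d,e\in D\}$, the language $\mathrm{St}(L)$ compares two values across an arbitrarily long constant stretch. A substitution takes that stretch from an auxiliary constant track, so any two distant positions of the main track can be compared. □

**Theorem 1.** *Let $L$ be any language, over any domain, that is not 1-local. Then emptiness of expressions over $\mathrm{St}(L)$ is undecidable. Consequently, every language of a robust class closed under stuttering is accepted by an ADA over some theory.*

The proof uses concatenation only to restrict a test to a factor. Little is gained by giving it up.

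**Theorem 2.** *Let $L$ be any language. If emptiness is decidable for the concatenation-free expressions over $\mathrm{St}(L)$, then $L$ is accepted by an ADA, over some theory, whose rules may also mention the first and last valuations of the input.*

## VI. Maximality without Stuttering

Without stuttering, a trunk must be found inside the language itself. The obstacle is that data may determine distances, so that witnesses cannot be moved apart.

***Example.*** Over $D=\mathbb N$, the language of the words $d\,1\,2\cdots n\,d$ is not local. A prefix must join the middle part exactly before the value 1, so the natural witnesses cannot be staggered. This rigidity can be exploited, however: two such words have equal length whenever their penultimate values are equal. □

We show that one of these two approaches always succeeds. A data-free language $R$ has *short completions* if there is $b$ such that, whenever $\alpha\beta\in R$, there are words $\alpha',\beta'$ of length at most $b$ with $\alpha\beta'\in R$ and $\alpha'\beta\in R$. Regular languages have short completions.

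**Lemma 6.** *A data-free language without short completions defines grids.*

Fix $L\subseteq A^*$. Call a language *positive* if it is denoted by an expression over $L$ in which complement is applied only to $L$ itself and to subexpressions not containing $L$. We consider the hypothesis:

> **(H)** The erasure of every positive language has short completions.

Let $B$ be any alphabet. We encode a pair $(h,w)\in B^*\times A^*$ by spelling $h$ on a $B$-track and then $w$ on an $A$-track, with marks telling the two parts apart. A *test* is a set of pairs whose encodings form a positive language. Given tests $T_1,\dots,T_n$, a pair $(h,s)$ is *viable* if for each $j$ there is $v$ with $(h,sv)\in T_j$.

**Lemma 7.** *Assume (H), and let $T_1,\dots,T_n$ be tests having viable pairs $(h,s)$ with $s$ arbitrarily long. For every $\ell\ge0$ there are $h$, a word $s$ of length $\ell$, and a right comb $v_1,\dots,v_n$ such that $(h,sv_j)\in T_j$ for all $j$.*

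The teeth are built one at a time. At each stage the part already built has fixed length, so finitely many variables suffice to copy it. We continue one copy by a long viable word and the other by a word passing the next test. Hypothesis (H) shortens the second continuation while the first stays long. Applying the lemma once in each direction gives both combs.

**Proposition 2.** *If $L$ is not local and (H) holds, then $L$ has combs.*

**Theorem 3.** *Let $L$ be any language, over any domain, that is not local.*

1. *Emptiness of expressions over $K$ is undecidable for some $K$ that is either $L$ or the erasure of an expression over $L$. Consequently, every language of a robust class closed under erasure is local.*
2. *Some expression over $L$ has a non-regular erasure.*
3. *Suppose that $L$ and its complement are projections of ADA languages, over a theory in which all ADA languages have regular erasures. Then emptiness of expressions over $L$ is undecidable.*

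Part 2 has a consequence that involves no effectiveness. Suppose a class contains $\mathrm{Eq}$ and the regular languages, is closed under the basic operations, and has only regular erasures. Then all its languages are local. Part 3 needs neither stuttering nor erasure, and applies for instance to every non-local language of a deterministic register automaton.

## VII. Equality and Dense Order

For the two classical data theories, the upper bounds are attained.

**Theorem 4.** *Let the theory be $(\mathbb N,=)$ or $(\mathbb Q,<)$. Among the robust classes of invariant languages:*

1. *the ADA languages over this theory form the largest class closed under stuttering;*
2. *the languages accepted by a $k$-ADA over this theory, for some $k$, form the largest class closed under erasure;*
3. *the class in (2) is also the largest one consisting of projections of ADA languages over this theory.*

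Part 3 settles how much hiding a robust class of automata can tolerate in these theories. Hidden variables are admissible only when a finite lookback can replace them.

We do not know whether every robust class of invariant languages over $(\mathbb N,=)$ is local with no further assumption. By Theorem 3, a counterexample would contain a language with non-regular erasure. For positive decidability results on local constraints over other theories, see [10, 16].

## Appendix

### A. Proof of Lemma 1

We work with guarded automata. Boolean operations are performed on complete deterministic ones, and renaming relabels transitions.

For concatenation, guess the split. The second automaton counts its first $k$ letters and, at its $i$-th letter, uses $\mathbf x^{\min(j,i-1)}$ in place of $\mathbf x^j$.

For substitution, keep the last $k$ events in the state. On event $b$, use the transitions for $\rho(b)$. In their guards, replace each variable $x^j$ by $\sigma_{b'}(x)^j$, where $b'$ is the event of the letter to which $\mathbf x^j$ refers.

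For stuttering with $k=1$, first ensure that the initial state has no incoming transition. Then add to every other state a $\tau$-loop with guard $\mathbf x^0=\mathbf x^1$. These loops change neither the state nor the last valuation.

For erasure, let the automaton guess the complete atomic type of $(\mathbf x^0,\dots,\mathbf x^k)$ at each position. There are finitely many satisfiable types. The automaton checks that each type implies the guard taken, that consecutive types agree on their shared valuations, and that the first type makes all $k+1$ valuations equal.

Every such sequence of types is realized by a word. Indeed, take any tuple realizing the next type. Isomorphisms between finite substructures extend to automorphisms, so some automorphism sends the older part of this tuple to the valuations already chosen. The image of its newest part extends the word. □

### B. Proof of Lemma 2

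Suppose a complete deterministic guarded automaton with $N$ states accepts $L$. For $|s|=k$, the residual $(us)^{-1}L$ is determined by $s$ and the state reached on $us$. Hence $|\mathrm{Res}_L(s)|\le N$.

Conversely, choose injections $\mathrm{num}_s:\mathrm{Res}_L(s)\to[1,N]$ for all $s\in A^k$. Let $\mathrm{state}(w)$ consist of:

- the events of the last $\min(k,|w|)$ letters of $w$;
- the bit $[w\in L]$;
- if $|w|\ge k$, the number $\mathrm{num}_s(w^{-1}L)$, where $s$ is the suffix of $w$ of length $k$.

There are finitely many states. For a letter $c$, the value $\mathrm{state}(wc)$ is determined by $\mathrm{state}(w)$, the event of $c$, and the values of $\mathbf x^0,\dots,\mathbf x^k$ at $c$. If $|w|<k$, these determine $wc$ itself. Otherwise they determine $s$ and $c$, hence $w^{-1}L$, hence $(wc)^{-1}L$.

For each triple $(q,a,q')$, introduce a relation that holds of the values of $\mathbf x^0,\dots,\mathbf x^k$ occurring in some such step from $q$ to $q'$ with event $a$. With these guards, the unique run on $w$ ends in $\mathrm{state}(w)$. The stored bit decides acceptance.

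Now let $L$ be invariant over $(\mathbb N,=)$ or $(\mathbb Q,<)$. A finite set $S\subseteq D$ *supports* an object if every automorphism fixing $S$ pointwise fixes that object. In both structures, an object with a finite support has a least finite support [5, Section 9]. Least supports commute with automorphisms.

Each $\lambda=(us)^{-1}L$ is supported by the values in $us$. The group $G_s$ of automorphisms fixing $s$ permutes the finite set $\mathrm{Res}_L(s)$, so it preserves the finite union of the least supports of its members. Every value not occurring in $s$ has an infinite $G_s$-orbit. Hence these supports contain only values of $s$, and $G_s$ fixes every $\lambda\in\mathrm{Res}_L(s)$.

We may therefore choose $\mathrm{num}_s$ for one $s$ in each orbit and set $\mathrm{num}_{gs}(g\lambda)=\mathrm{num}_s(\lambda)$ without ambiguity. Then $\mathrm{state}(gw)=\mathrm{state}(w)$ for all automorphisms $g$, so the relations introduced above are invariant. In both structures, an invariant relation is a finite union of atomic types, and thus has a quantifier-free definition. □

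### C. Proof of Lemma 3

We follow Büchi's translation [7]. A regular condition on events is a substitution instance of a regular language, with empty maps $\sigma_b$. This covers the ordinary atoms and the condition that a first-order variable marks exactly one position. Connectives become boolean operations, unused marks are added by substitution, and existential quantifiers become renamings.

For a factor atom $J(p,q,\mathbf X)$, let $C$ be the current alphabet. Let $J'$ be the substitution instance of $J$ that reads $(a,\sigma)$ from the $\mathbf X$-marks of each letter, with an arbitrary choice if they are ill-formed. Let $S$ be the regular condition that the first letter carries $p$, the last carries $q$, and each letter carries exactly one $\mathbf X$-mark. On well-formed encodings, the atom is $C^*\cdot(S\cap J')\cdot C^*$. □

### D. Proof of Lemma 4

Let $\varphi$ define grids. For a set $P$ of positions, write $p^-$ for the predecessor of $p$ in $P$. Call $P$ a *shift* if there is $o\in P\setminus\{\min P\}$ such that, for all $p,q\in P$:

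- $\varphi(\min P,q)$ holds iff $q=o$;
- if $p\ne\min P$, then $\varphi(p,q)$ holds iff $q\ne\min P$ and $\varphi(p^-,q^-)$.

This is expressible in $\mathrm{MSO}(K)$. Write $P=\{p_1<\dots<p_\ell\}$ and $o=p_{m+1}$. By induction on $i$, the conditions say exactly that $\varphi(p_i,p_j)$ holds iff $j=i+m$.

So in any word, a shift is a table with $m$ columns, listed row by row, in which $\varphi$ leads to the cell below. The first column is the set reachable from $p_1$ along $\varphi$ inside $P$. The right neighbour of a cell is its successor in $P$, unless that successor is in the first column. The last row is complete iff the cell above $p_\ell$ is followed in $P$ by a cell of the first column. All these notions are definable, and by assumption complete tables of every size with at least two rows occur.

Given a Turing machine that makes at least one step, write a sentence asserting that some complete table can be labelled by a halting computation on empty input, one configuration per row. The sentence is satisfiable iff the machine halts. By Lemma 3, emptiness of expressions over $K$ is undecidable.

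For the second claim, add marks $a$ and $b$, and require them to mark exactly the first and second rows of a complete table with two rows. Deleting everything but these marks maps the erasure of this language homomorphically onto $\{a^mb^m\mid m\ge1\}$. So the erasure is not regular. □

### E. Proof of Lemma 5

Given combs satisfying (1), write on two tracks the words
$$t'_{mn}\cdots t'_1\;t_1\cdots t_r\qquad\text{and}\qquad z'_{mn}\cdots z'_1\;z_1\cdots z_r.$$
Corresponding blocks have equal length. Mark the first and last position of each block, and mark whether a block belongs to the left or the right comb. The alphabet does not depend on $m$ or $n$.

Let $\psi(p,q)$ say that $p$ starts a left block, that $q$ ends a right block, and that the following word belongs to $K$: read $[p,q]$ on the second track in its first and last blocks, and on the first track elsewhere. If $p$ starts $z'_i$ and $q$ ends $z_j$, this word is $u_iv_j$.

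Let $\varphi(p,p')$ say that $p'$ is the first start of a left block after $p$ that satisfies $\forall q.\ \psi(p,q)\leftrightarrow\psi(p',q)$. List the starts of the left blocks as $p_1<\dots<p_{mn}$. Reversing the numbering preserves congruence modulo $m$, so (1) gives $\varphi(p_i,p_j)$ iff $j=i+m$. □

### F. Proofs of Proposition 1 and Theorem 1

Fix $m,n$, and write $\bar\imath$ for the element of $[1,m]$ congruent to $i$ modulo $m$. By Lemma 2, there are a letter $c=(a,\nu)$ and words $f_1,\dots,f_m$ such that the residuals $(f_ic)^{-1}L$ are pairwise distinct. Choose words $g_1,\dots,g_r$, with $r\ge1$, such that any two of these residuals differ on some $g_j$.

With $\pi=(\tau,\nu)$, put
$$z'_i=f_{\bar\imath}\,c,\qquad t'_i=\pi^{|z'_i|},\qquad z_j=\pi g_j,\qquad t_j=\pi^{|z_j|}.$$
Then $u_iv_j=f_{\bar\imath}\,c\,\pi^e g_j$ for some $e\ge1$. This word is in $\mathrm{St}(L)$ iff $f_{\bar\imath}\,c\,g_j\in L$. Hence (1) holds, which proves Proposition 1.

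Theorem 1 follows by Lemmas 5 and 4. □

### G. Proof of Theorem 2

For letters $c_0,c_1$, let $L_{c_0,c_1}=\{w\mid c_0wc_1\in L\}$.

Suppose first that $|\mathrm{Res}_{L_{c_0,c_1}}(c)|$ has a finite bound independent of the letters $c_0,c_1,c$. The construction of Lemma 2 gives automata for all $L_{c_0,c_1}$ on a common finite set of states. Index their relation symbols by the events of $c_0,c_1$, and add the valuations of $c_0,c_1$ as arguments.

The required automaton reads the first letter, guesses the last event, and selects the appropriate initial state by a guard. It then simulates the automaton for $L_{c_0,c_1}$, guesses when the last letter is reached, and checks its event. Words of length at most one are handled by separate rules.

Suppose now that there is no such bound. For all $m,n$, the construction in Appendix F gives letters $c_0,c_1$ and combs satisfying (1) for $\mathrm{St}(L_{c_0,c_1})$. Extend the word of Appendix E by one position at each end, and by two constant tracks holding $c_0$ and $c_1$. Let $\pi_0,\pi_1$ be the $\tau$-letters with the valuations of $c_0,c_1$. Since $u_i$ does not start with $\tau$, for all $e_0,e_1\ge0$ we have
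$$u_iv_j\in\mathrm{St}(L_{c_0,c_1})\iff c_0\,\pi_0^{e_0}\,u_iv_j\,c_1\,\pi_1^{e_1}\in\mathrm{St}(L).$$

Thus $\psi(p,q)$ can be written with a factor atom for $\mathrm{St}(L)$ that spans the whole word, by a formula independent of $m,n,c_0,c_1$. Such an atom is translated without concatenation, and Appendix C uses concatenation nowhere else. The reduction of Appendix D therefore produces concatenation-free expressions, contradicting the hypothesis. □

### H. Proof of Lemma 6

Defining grids is preserved by reversal, so we may assume that completions to the right are unbounded. For a prefix $\alpha$ of a word of $R$, let $c(\alpha)$ be the least length of a word $\beta$ with $\alpha\beta\in R$. Put
$$\gamma(p)=\max\{c(\alpha)\mid 1\le|\alpha|\le p\},\qquad \theta(p)=p+\gamma(p),$$
with $\max\emptyset=0$. The alphabet is finite, so $\gamma(p)$ is finite. The function $\gamma$ is non-decreasing and unbounded, and $\theta$ is strictly increasing.

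Since $R$ is data-free, set quantifiers range over all labellings of an interval by its letters. So there is a formula $\chi(p,q)$ saying: for some $p'\le p$ and some labelling of $[p',p]$, the position $q$ is the least position $\ge p$ such that the labelling extends to a word of $R$ on $[p',q]$. It holds iff $q-p=c(\alpha)$ for some $\alpha$ with $1\le|\alpha|\le p$.

Let $\varphi(p,q)$ say that $q$ is the largest position satisfying $\chi(p,q)$. If $\gamma(p)\ge1$ and the word has length at least $\theta(p)$, then $\varphi(p,q)$ holds iff $q=\theta(p)$.

Given $m,n$, choose $p_1$ with $\gamma(p_1)\ge m$. Put $p_i=p_1+i-1$ for $i\le m$, and $p_{i+m}=\theta(p_i)$ for $i\ge1$. Then $p_m<p_{m+1}$, and the whole sequence increases because $\theta$ does. In a word of length $\theta(p_{mn})$, we have $\varphi(p_i,p_j)$ iff $j=i+m$, for all $i,j\le mn$. □

### I. Proof of Lemma 7

Positive languages are closed under all basic operations except complement. We use two further facts.

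- **(P1)** Every language definable in $\mathrm{MSO}(\mathrm{Eq})$ is positive, by Lemma 3.
- **(P2)** Let $J$ be positive. The following condition defines a positive language: the positions with a given mark form a factor which, read on tracks selected by the events, belongs to $J$. Indeed, it is $U^*\cdot(S^*\cap J')\cdot U^*$, where $S$ and $U$ are the marked and unmarked letters and $J'$ is a substitution instance of $J$.

A *certificate* for $(h,s)$ is a word that spells $h$, then $s$, and then, on $n$ parallel tracks, words $w_1,\dots,w_n$ with $(h,sw_j)\in T_j$. Marks show the part to which each position belongs and the extent of each $w_j$. A pair is viable iff it has a certificate. By (P1) and (P2), the certificates form a positive language.

We prove the following by induction on $j=0,\dots,n$.

**Claim.** There are numbers $e$ and $\ell=q_0<q_1<\dots<q_j$ with this property. For arbitrarily long words $s$, there are $h,z_1,\dots,z_j$ such that $(h,s)$ is viable, $|h|=e$, and
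$$|z_i|=q_i-q_{i-1},\qquad (h,\ s[1..q_{i-1}]\,z_i)\in T_i\qquad(1\le i\le j).\tag{2}$$

*Base case.* Let $b$ be the bound given by (H) for the language of certificates. Take a certificate for $(h,s)$ and cut its erasure after $h$. Replace the prefix by one of length at most $b$, so that the result is again the erasure of a certificate, say for $(\tilde h,\tilde s)$.

The retained suffix has no position marked as part of $h$, and has $|s|$ positions marked as part of $s$. Thus $|\tilde h|\le b$ and $|\tilde s|\ge|s|$. Since $s$ can be arbitrarily long, some single length $e\le b$ occurs with arbitrarily long $\tilde s$.

*Inductive step.* Let $j<n$, and fix $e,q_0,\dots,q_j$. Let $J$ consist of the words $\alpha\beta$, with the two parts distinguished by marks, such that:

- $\alpha$ is a certificate for some $(h,s)$ with $|h|=e$ and $|s|>q_j$;
- an extra track of $\alpha$ spells $z_1\cdots z_j$ along positions $\ell+1,\dots,q_j$ of $s$, and (2) holds;
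- $\beta$ spells $h$, then $s[1..q_j]$, then a non-empty word $z$, and $(h,\ s[1..q_j]\,z)\in T_{j+1}$.

All conditions are instances of (P1) and (P2), except that the first $e+q_j$ letters spelled by $\alpha$ must be repeated by $\beta$. This number of letters is fixed, so their events can be compared by a regular condition. For each of their finitely many data entries, add one variable to the alphabet. Require it to be constant along the word and equal to that entry in both $\alpha$ and $\beta$. These requirements are expressible with $\mathrm{Eq}$, by comparing each entry with the constant variable at the next position. With these variables, $J$ is positive.

The language $J$ contains words with $s$ arbitrarily long. To see this, take $(h,s)$ from the induction hypothesis with $|s|>q_j$. By viability, choose $w$ with $(h,sw)\in T_{j+1}$, and define $z$ by $s[1..q_j]\,z=sw$.

Let $b'$ be the bound given by (H) for $J$. For such a word $\alpha\beta$, keep the erasure of $\alpha$ and complete it by at most $b'$ events. The result is the erasure of another word of $J$. In that word the $s$-part is at least as long as before, and the $\beta$-part has length at most $b'$.

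So $J$ has words with $|z|\le b'$ and $s$ arbitrarily long, and one length of $z$ occurs with arbitrarily long $s$. Adding this length to $q_j$ defines $q_{j+1}$, and we take $z_{j+1}=z$. This proves the claim.

Finally, take $j=n$ and $|s|\ge q_n$. Put $t_i=s[q_{i-1}+1..q_i]$ and $v_i=t_1\cdots t_{i-1}z_i$. These words form a right comb, and (2) reads $(h,\ s[1..\ell]\,v_i)\in T_i$. □

### J. Proof of Proposition 2

Fix $m,n$ and let $r=m^2$. By Lemma 2, for every $k$ there are $s\in A^k$ and $f_1,\dots,f_m$ such that the residuals $(f_is)^{-1}L$ are pairwise distinct. Choose $g_1,\dots,g_r$ separating them. The boolean matrix
$$M(i,j)=[f_i\,s\,g_j\in L]$$
has pairwise distinct rows. There are finitely many $m\times r$ boolean matrices, so we can fix one $M$ that occurs for arbitrarily large $k$.

*The right comb.* Let $h$ spell words $f_1,\dots,f_m$ on $m$ tracks, aligned at their right ends, with marks showing their extents. For $j\le r$, let
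$$T_j=\{(h,w)\mid [f_iw\in L]=M(i,j)\text{ for all }i\le m\}.$$
This is a test, by (P2) applied to $L$ and its complement. By the choice of $M$, there are viable pairs with $s$ arbitrarily long. For every $\ell$, Lemma 7 therefore gives words $f_1,\dots,f_m$, a word $s$ of length $\ell$, and a right comb $v_1,\dots,v_r$ with
$$[f_i\,s\,v_j\in L]=M(i,j)\qquad\text{for all }i,j.\tag{3}$$

*The left comb.* Reversal turns the positive languages for $L$ into those for the reverse of $L$, and it preserves short completions. So the mirror image of Lemma 7 also holds.

Now let $h$ spell the trunk and the teeth of a right comb $v_1,\dots,v_r$ on two tracks, with block numbers as marks. For $i\le mn$, let
$$T'_i=\{(w,h)\mid [wv_j\in L]=M(\bar\imath,j)\text{ for all }j\le r\},$$
where $\bar\imath\in[1,m]$ is congruent to $i$ modulo $m$. These are mirrored tests, again by (P2). By (3), there are pairs $(s,h)$ with $s$ arbitrarily long such that $(f_{\bar\imath}s,h)\in T'_i$ for every $i$.

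The mirrored lemma, with $\ell=0$, gives a right comb $v_1,\dots,v_r$ and a left comb $u_1,\dots,u_{mn}$ with $[u_iv_j\in L]=M(\bar\imath,j)$. The rows of $M$ are distinct, so (1) holds. □

### K. Proof of Theorem 3

(1) If (H) holds, then $L$ defines grids, by Proposition 2 and Lemma 5. Otherwise, the erasure of some positive language lacks short completions, and it defines grids by Lemma 6. In both cases Lemma 4 applies. A robust class that contains $L$ and is closed under erasure would contain this grid-defining language, which is impossible.

(2) Suppose every expression over $L$ has a regular erasure. Then (H) holds, so $L$ defines grids. This contradicts the second part of Lemma 4.

(3) Let $\mathcal P$ be the class of projections of ADA languages over the given theory. It contains $L$ and its complement, and by Lemma 1 it contains every language denoted by an expression without $L$.

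The class $\mathcal P$ is closed under the basic operations other than complement, by Lemma 1 and the following observations:

- Projection commutes with union, concatenation and renaming, once dummy variables make the hidden sets equal.
- For intersection, first make the two sets of hidden variables disjoint.
- For substitution, extend each $\sigma_b$ by the identity on the hidden variables.

So every positive language is in $\mathcal P$. Projection does not change the erasure, hence all positive languages have regular erasures and (H) holds. Proposition 2 and Lemmas 5 and 4 conclude. □

### L. Proof of Theorem 4

Both classes consist of invariant languages and contain $\mathrm{Eq}$ and the regular languages. By Lemma 1 they are effectively closed under the basic operations. Their emptiness problem is decidable, since a language is empty iff its erasure is. So both are robust.

By Lemma 1, the first class is closed under stuttering and the second under erasure. Moreover, a $k$-ADA language is a projection of an ADA language, whose hidden variables store the previous $k$ valuations.

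Conversely, let $L$ belong to a robust class of invariant languages.

- If the class is closed under stuttering, then $L$ is 1-local by Theorem 1.
- If it is closed under erasure, then $L$ is local by Theorem 3(1).
- If it consists of projections of ADA languages, then $L$ and its complement are such projections, so $L$ is local by Theorem 3(3) and Lemma 1.

In each case, the second part of Lemma 2 gives an automaton over the original theory. □
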